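# A Leverage-Score Formula for the Minimax Risk of Coherent Imaging: General Ensembles, Fourier Measurements and Adaptive Looks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multilook coherent imaging, an image $x_o\in\mathbb R^n$ is estimated from $y_l=A_lX_ow_l+z_l$, $l=1,\dots,L$. Here $X_o=\operatorname{diag}(x_o)$, $w_l$ is speckle noise, and $z_l$ is additive noise of variance $\sigma_z^2$. For independent Gaussian $m\times n$ matrices $A_l$ and image classes of complexity $k$, Xing, Jana and Maleki showed, under several growth conditions, that the worst-case minimax risk is of order $\max(\sigma_z^4,m^2,n^2)\,k\log n/(m^2nL)$.

We show that this is one case of a general formula. Let $\kappa(A)$ be a centered sum of the squared ridge leverage scores of $A$, and let $T=\sum_l\mathbb E\kappa(A_l)$. The worst-case minimax risk is of order
$$\min\Big\{1,\ \frac nT,\ \frac{k\log(n+T)}T\Big\}$$
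for every ensemble with i.i.d. columns, for every matrix with randomly permuted columns, and for randomly subsampled Fourier matrices. No moment or growth conditions are needed. The lower bound holds for all forward operators, even adaptively chosen ones. For $k\ge108$, a single image class is hard for all of them at once.

## 1 Introduction

### 1.1 Motivation and main objective

Radar, ultrasound and holographic images are degraded by speckle, which multiplies the scene before the instrument measures it. A standard model for $L$ looks at one scene is
$$y_l=A_lX_ow_l+z_l,\qquad l=1,\dots,L,\tag{1.1}$$
where the forward operators $A_l\in\mathbb K^{m\times n}$ are observed and $\mathbb K$ is $\mathbb R$ or $\mathbb C$. The vectors $w_l$ and $z_l$ are independent centered Gaussians, circularly symmetric in the complex case. Their covariances are $I_n$ and $\sigma_z^2I_m$, with $\sigma_z\ge0$ known.

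Xing, Jana and Maleki [XJM25, Theorems 2.9 and 2.10] studied (1.1) for independent real matrices with i.i.d. $N(0,1)$ entries. They proved that the minimax risk, maximized over image classes of polynomial complexity $k$, has order
$$\frac{k\log n}{T_0},\qquad T_0:=\frac{m^2nL}{\max(\sigma_z^4,m^2,n^2)}.\tag{1.2}$$
Their upper bound assumes $mL\le n^4k\log n$. Their lower bound assumes $\log m=\Theta(\log n)$, $\log L=O(\log n)$, $k\le n^{1-2\varepsilon}$, and that (1.2) is at most $n^{-\varepsilon}$. They leave Fourier-type operators as an open problem [XJM25, Remark 2.18].

This paper answers three questions.

1. What is the rate when the growth conditions fail?
2. Which feature of the forward operator determines the rate? In particular, do Fourier measurements behave like Gaussian ones?
3. Can the rate be improved by choosing $A_l$ after seeing the earlier looks?

### 1.2 Notations

We write $A^*$, $A^+$, $\|A\|$ and $\|A\|_{\rm HS}$ for the adjoint, pseudoinverse, spectral norm and Hilbert–Schmidt norm. For a vector $d$, $\|d\|$ is its Euclidean norm and $\bar d$ is the average of its entries. Squares and square roots of vectors are entrywise, and $\mathbf 1$ is the all-ones vector. The vector $d^{ij}$ is $d$ with entries $i$ and $j$ exchanged. We put $s\wedge t=\min(s,t)$.

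Unless stated otherwise, $c,C>0$ depend only on the constants $x_{\min},x_{\max},a,b$ of Section 2.1, and $f\asymp g$ means $cg\le f\le Cg$.

### 1.3 Organization of the paper

Section 2 states the results, and Section 3 compares them with earlier work. Section 4 collects tools. Sections 5 and 6 prove the lower bounds, and Section 7 proves the upper bound. Technical proofs are in the appendix.

## 2 Our main contributions

### 2.1 The image classes and the designs

Fix $0<x_{\min}<x_{\max}$, $a\ge x_{\max}-x_{\min}$ and $b\ge1$. Let $n\ge2$, $m,L\ge1$ and $1\le k\le n$ be integers. As in [XJM25], let $\mathcal F=\mathcal F_{a,b,k,n}$ consist of the nonempty compact sets $\mathcal C\subset[x_{\min},x_{\max}]^n$ whose Euclidean covering numbers satisfy
$$N_\varepsilon(\mathcal C)\le(an^b/\varepsilon)^k,\qquad 0<\varepsilon\le an^b.$$

A *design* $\mathcal D$ draws each $A_l$ from a distribution that may depend on $(A_j,y_j)_{j<l}$. The noises of look $l$ are independent of $A_l$ and of the past. The design is *non-adaptive* if it does not use the $y_j$. With the infimum taken over all estimators based on $Z=(A_l,y_l)_{l\le L}$, define
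$$R_2(\mathcal C,\mathcal D)=\inf_{\hat x}\sup_{x_o\in\mathcal C}\mathbb E\frac{\|\hat x-x_o\|^2}{n}.$$

**Definition 2.1.** For $A\in\mathbb K^{m\times n}$, let
$$P=P(A)=A^*(AA^*+\sigma_z^2I)^+A,\qquad \kappa(A)=\sum_{i=1}^nP_{ii}^2-\frac1n\|P\|_{\rm HS}^2 .$$
The *budget* of a design is
$$T(\mathcal D)=\sup_{x\in[x_{\min},x_{\max}]^n}\mathbb E_x\sum_{l=1}^L\kappa(A_l).$$

The $P_{ii}$ are the ridge leverage scores of the columns of $A$ [AM15]. Lemma 4.2 shows that $\kappa\ge0$. For a non-adaptive design the budget is simply $\sum_l\mathbb E\kappa(A_l)$.

Our rates are expressed through
$$\Psi(T)=\min\Big\{1,\frac nT,\frac{k\log(n+T)}T\Big\},\qquad\Psi(0)=1.$$
The function $\Psi$ is non-increasing and $T\Psi(T)$ is non-decreasing. Hence changing $T$ by a constant factor changes $\Psi(T)$ by at most that factor.

### 2.2 Main theoretical result for independent $A_l$s

We begin with the upper bound.

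**Theorem 2.2.** Let $\mathcal D$ be non-adaptive with independent $A_1,\dots,A_L$. Suppose each $A_l$ is of one of two types:

- (I) its columns are i.i.d., with an arbitrary distribution on $\mathbb K^m$;
- (II) it is an arbitrary deterministic matrix with its columns permuted uniformly at random.

Then $R_2(\mathcal C,\mathcal D)\le C\,\Psi(T(\mathcal D))$ for every $\mathcal C\in\mathcal F$.

The matching lower bound needs no assumption on the design.

**Theorem 2.3.** Every design, adaptive or not, satisfies
$$\sup_{\mathcal C\in\mathcal F}R_2(\mathcal C,\mathcal D)\ge c\,\Psi(T(\mathcal D)).$$

The constants in both theorems are independent of the design and of $m,n,k,L,\sigma_z$. The next theorem gives the rate explicitly for the usual ensembles.

**Theorem 2.4.** Let $m\ge2$. Let $\mathcal D$ be non-adaptive with independent $A_l$, and suppose that one of the following holds.

- (a) The entries of $A_l$ are i.i.d. with mean $0$, variance $1$ and fourth absolute moment at most $\nu$.
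- (b) We have $m\le n$, and $A_l$ consists of $m$ rows of $\sqrt n\,U_l$, sampled uniformly without replacement. Here $U_l$ is a deterministic unitary matrix whose entries have modulus at most $\sqrt{\mu/n}$.

Then $T(\mathcal D)\asymp T_0$ and
$$\sup_{\mathcal C\in\mathcal F}R_2(\mathcal C,\mathcal D)\asymp\min\Big\{1,\ \frac{\max(\sigma_z^4,m^2,n^2)}{m^2nL}\,\min\{n,\ k\log(n+T_0)\}\Big\},$$
with constants that also depend on $\nu$ or $\mu$. In (b), the upper bound on the risk holds for all unitary $U_l$, with no dependence on $\mu$.

Part (b) covers Fourier and Hadamard matrices, with or without phase masks ($\mu=1$), and the cosine transform ($\mu=2$). The case $m=1$ is excluded because a single row of unimodular entries has $\kappa=0$.

### 2.3 Interpretation of results

**Remark 2.5 (The growth conditions).** Under the conditions of [XJM25], Theorem 2.4(a) reduces to (1.2). It also shows that (1.2), capped at $1$, stays correct whenever $k\log n=O(n)$ and $T_0\le n^{O(1)}$.

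Beyond this range, (1.2) can fail in either direction. If $k\log n/n\to\infty$ and $T_0\ge k\log n$, the true rate is the smaller quantity $n/T_0$. If $k=1$ and $T_0\asymp e^{\sqrt n}$, it is the larger quantity $\sqrt n/T_0$. So the conditions cannot all be dropped without changing the formula.

**Remark 2.6 (What $\kappa$ measures).** If $\lambda_i$ are the eigenvalues of $P$, then
$$\kappa(A)=\frac1n\sum_{i\ne j}\lambda_i\lambda_j+\sum_i\Big(P_{ii}-\frac{\operatorname{Tr}P}{n}\Big)^2.\tag{2.1}$$
The first term depends only on the singular values of $A$, and it produces the three regimes in (1.2). The second measures how unevenly the pixels are observed, and it can dominate. For $\sigma_z=0$, $m$ rows of the Fourier matrix give $\kappa=m(m-1)/n$, while $m$ rows of the identity give $\kappa=m(n-1)/n$. Singular values alone therefore do not determine the rate.

### 2.4 Designs that know the image class

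In Theorem 2.3 the hard class may depend on the design. In practice the class is known first, and an adaptive instrument can aim its looks at the images that remain plausible. The next theorem covers this stronger use of adaptivity.

**Theorem 2.7.** Let $k\ge108$. There is a class $\mathcal C_\star\in\mathcal F$, depending only on $n,k,x_{\min},x_{\max}$ and $\mathbb K$, such that
$$R_2(\mathcal C_\star,\mathcal D)\ge c\,\Psi(T(\mathcal D))$$
for all $m$, $L$ and $\sigma_z$ and all designs $\mathcal D$.

**Remark 2.8 (Some condition on $k$ is necessary).** We have not optimized the number 108, but the statement is false for $k=b=1$. In that case every class has a $2n^{0.45}$-net consisting of $O(n^{0.55})$ of its own points. Take $\sigma_z=0$ and $m=1$, and use the row $A=v^\top$ for $\lceil n^{1/4}\rceil$ looks at each net point $v$. Such a look has variance $\langle v^2,x_o^2\rangle$ and $\kappa(A)\le C/n$.

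By Bernstein's inequality, all the numbers $\langle v^2,x_o^2\rangle/n$ are estimated to within $n^{-1/10}$, with probability $1-O(1/n)$. Minimizing the estimate of $\|v^2\|^2-2\langle v^2,x_o^2\rangle$ over the net then gives risk $O(n^{-1/10})$. Yet the budget is $O(n^{-1/5})$, so $\Psi(T)=1$ for large $n$.

### 2.5 Adaptive or non-adaptive forward model?

**Corollary 2.9.** Let $\mathcal A\subset\mathbb K^{m\times n}$ be nonempty and closed under column permutations, and let $\kappa_{\mathcal A}=\sup_{A\in\mathcal A}\kappa(A)$. Over all designs with values in $\mathcal A$,
$$\inf_{\mathcal D}\sup_{\mathcal C\in\mathcal F}R_2(\mathcal C,\mathcal D)\asymp\Psi(L\kappa_{\mathcal A}),$$
and a non-adaptive design attains this order. For $k\ge108$, the same holds for $\sup_{\mathcal C}\inf_{\mathcal D}$.

*Proof.* Every such design has budget at most $L\kappa_{\mathcal A}$, so Theorems 2.3 and 2.7 give the lower bounds. For the upper bound, apply Theorem 2.2 to independent column permutations of some $A\in\mathcal A$ with $\kappa(A)\ge\kappa_{\mathcal A}/2$. ∎

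Similarly, any adaptive choice of $m$ Fourier frequencies and a phase mask per look has budget at most $T_0$; see (D.2). In the worst case over $\mathcal F$, it therefore improves on uniform random sampling by at most a constant factor.

As in [XJM25], our lower bounds concern the hardest class in $\mathcal F$, and particular classes may be easier. The lower bounds include the case $A_1=\dots=A_L$, but the upper bounds use independent operators. We make no claim of computational efficiency.

## 3 Related works

The analysis of maximum likelihood in (1.1) began with [ZJM22] for one look and continued with [CJM+25] for several looks. The closest works are the following.

1. **Gaussian operators.** We take the model and the family $\mathcal F$ from [XJM25]. Its Theorems 2.9 and 2.10 are the real Gaussian case of our results, restricted to the conditions listed after (1.2). Liu, Yang, Chen and Maleki [LYCM26] add phase turbulence to a complex Gaussian model, under similar growth conditions.

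2. **Efficient algorithms.** Chen, Yang, Liu, Jalali and Maleki [CYL+26] attain (1.2) by preconditioned gradient descent for polynomially many looks. They assume deterministic conditions, which they verify for tall near-isometries and for Gaussian matrices with $Ck\log(en)\le m\le cn$. In these regimes they also remove the $L$-independent term that [XJM25] has for a shared operator. The matrix $M$ of Section 4.1 is the population-gradient matrix in their analysis. They report similar numerical performance for structured matrices outside their theory. Theorem 2.4(b) determines the minimax rate for subsampled transforms for every $2\le m\le n$.

3. **Adaptive sensing.** Arias-Castro, Candès and Davenport [ACD13] showed that adaptivity gains at most a logarithmic factor in sparse linear regression. Our lower bounds address the analogous question for (1.1) and $\mathcal F$, with no logarithmic loss.

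Several of our tools are borrowed. Bounding mutual information through a log-Sobolev inequality for the prior is due to Aras, Lee, Pananjady and Courtade [ALPC19], building on Efroimovich. It is combined with a chain rule for adaptive quantum tomography in [KLMR26]. Lemma 5.2 is a version of this idea for the symmetric group.

Replacing a prior by a random codebook is familiar from channel resolvability [HV93]. The new point in Section 6 is that one codebook works for all adaptive designs and all $L$. The upper bound uses the likelihood argument of Barron and Cover [BC91], and Appendix D uses the small-ball argument of Koltchinskii and Mendelson [KM15].

## 4 Preliminaries

### 4.1 The information in one look

We work with intensities $u=x^2\in\mathcal U:=[x_{\min}^2,x_{\max}^2]^n$, and note that $\|x^2-x'^2\|\asymp\|x-x'\|$. Let $\mathsf N_{A,u}$ be the law of one look given $A$. For $d\in\mathbb R^n$, define
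$$M=\big(|P_{ij}|^2\big)_{i,j\le n},\qquad q_A(d)=d^\top Md.$$

**Lemma 4.1.** For every $A$ and all $u,v\in\mathcal U$, the laws $\mathsf N_{A,u}$ and $\mathsf N_{A,v}$ are equivalent, and
$$\operatorname{KL}(\mathsf N_{A,u}\|\mathsf N_{A,v})\le Cq_A(u-v),\qquad\int\sqrt{d\mathsf N_{A,u}\,d\mathsf N_{A,v}}\le e^{-cq_A(u-v)}.$$

**Lemma 4.2.** We have $0\preceq M\preceq I$, and
$$\kappa(A)=\frac1n\sum_{i<j}q_A(e_i-e_j),\qquad q_A(d)\le\kappa(A)\|d\|^2\ \text{ if }\bar d=0.\tag{4.1}$$
If $\Pi$ is a uniformly random permutation matrix, then for all $d$,
$$\mathbb E\,q_{A\Pi}(d)=\frac{\kappa(A)}{n-1}\|d-\bar d\mathbf 1\|^2+\|P\|_{\rm HS}^2\,\bar d^{\,2}\ \ge\ \frac{\kappa(A)}n\|d\|^2.\tag{4.2}$$

### 4.2 Known inequalities

The first is the modified log-Sobolev inequality for random transpositions.

**Lemma 4.3** [GQ03, Goe04]. There is an absolute constant $C_0$ with the following property. If $v$ is a uniformly random permutation of a fixed vector in $\mathbb R^n$ and $F>0$, then
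$$\operatorname{Ent}F:=\mathbb EF\log F-\mathbb EF\log\mathbb EF\le\frac{C_0}n\sum_{i<j}\mathbb E\Big[\big(F(v)-F(v^{ij})\big)\log\frac{F(v)}{F(v^{ij})}\Big].$$

**Lemma 4.4** [DGL96, Chapters 12–13]. Let $\hat\pi$ be the empirical measure of $r$ independent samples from $\pi$. If a family $\mathcal S$ of sets has at most $K$ traces on any $r$ points, then
$$\mathbb P\Big(\sup_{S\in\mathcal S}|\hat\pi(S)-\pi(S)|>\varepsilon\Big)\le8Ke^{-r\varepsilon^2/32}.$$
For the sets $\{f>0\}$, or $\{f\ge0\}$, with $f$ in a vector space of dimension at most $D\le r$, one may take $K=(er/D)^D$.

**Lemma 4.5.** If $J$ is uniform on $r\ge2$ points and $I(J;Y)\le\frac1{10}\log r$, then every estimate of $J$ from $Y$ is wrong with probability at least $1/10$.

Indeed, an error probability below $1/10$ would give $H(J\mid Y)\le0.33+0.1\log r<0.9\log r$ by Fano's inequality.

## 5 Proof of the lower bound in Theorem 2.3

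### 5.1 Outline of the proof strategy

We perturb a constant image by codewords with balanced signs. A randomly permuted codeword is uniform over all balanced sign vectors. For that prior, Lemma 4.3 bounds the mutual information by the budget, however the operators are chosen. Fano's inequality then applies to some permutation of the codebook.

### 5.2 Construction of the signal class

Let $\Theta\subset\mathbb R^n$ be the set of vectors with $\lfloor n/2\rfloor$ entries $1$, $\lfloor n/2\rfloor$ entries $-1$, and one entry $0$ if $n$ is odd. Let $\pi$ be the uniform distribution on $\Theta$. For $h\ge1$, put
$$u_0=\frac{x_{\min}^2+x_{\max}^2}2,\qquad\delta_h=2^{-h}\,\frac{x_{\max}-x_{\min}}{2x_{\max}},\qquad x_{h,\theta}=\sqrt{u_0(\mathbf 1+\delta_h\theta)}\in[x_{\min},x_{\max}]^n.$$

Let $n_0$ be a sufficiently large absolute constant. Set
$$r_h=\big\lfloor\min\{(2^h\sqrt n)^k,e^{n/100}\}\big\rfloor\ \text{ if }n\ge n_0,\qquad r_h=2\ \text{ if }n<n_0.$$
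In both cases,
$$2\le r_h\le(2^h\sqrt n)^k,\qquad\log r_h\ge c\min\{n,k\log(4^hn)\}.\tag{5.1}$$

A *codebook of level $h$* is a set $\Theta_h\subset\Theta$ of $r_h$ points whose pairwise squared distances are at least $n/2$. For $n<n_0$, take $\{\theta,-\theta\}$.

For $n\ge n_0$, we claim that $r_h$ independent samples from $\pi$ form a codebook with probability above $1/2$. The nonzero entries of a sample are independent signs conditioned on an event of probability at least $1/(n+1)$. Hoeffding's inequality therefore gives $\mathbb P(\langle\theta,\theta'\rangle\ge n/2)\le(n+1)e^{-n/8}$. Outside this event, $\|\theta-\theta'\|^2\ge n-2$. A union bound over at most $e^{n/50}$ pairs proves the claim.

**Lemma 5.1.** For any choice of codebooks, the class
$$\mathcal C=\{\sqrt{u_0}\,\mathbf 1\}\cup\bigcup_{h\ge1}\{x_{h,\theta}:\theta\in\Theta_h\}$$
and all its coordinate permutations belong to $\mathcal F$.

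*Proof.* Level $h$ lies within distance $a2^{-h-1}\sqrt n$ of the center $\sqrt{u_0}\mathbf 1$, so $\mathcal C$ is compact. Let $H$ be the number of levels with $a2^{-h-1}\sqrt n>\varepsilon$. If $H=0$, one ball covers $\mathcal C$. Otherwise,
$$N_\varepsilon(\mathcal C)\le1+\sum_{h\le H}(2^h\sqrt n)^k\le(2^{H+1}\sqrt n)^k\le(an/\varepsilon)^k.\qquad∎$$

Now fix a design with budget $T$, and a small constant $\eta\in(0,1)$. Let $h$ be the least positive integer with $4^{-h}\le\eta\Psi(T)$, and write $\delta=\delta_h$ and $r=r_h$. Since $4^hn\ge\max(T,4n)$, we have $\log(n+T)\le2\log(4^hn)$. With (5.1), this gives
$$\delta^2\ge c\eta\Psi(T),\qquad\delta^2T\le\eta T\Psi(T)\le C\eta\log r.\tag{5.2}$$

Distinct images of level $h$ are at squared distance at least $c\delta^2n$. By nearest-codeword decoding, the risk is thus at least $c\eta\Psi(T)$ whenever every decoder of a uniform level-$h$ codeword errs with probability at least $1/10$.

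### 5.3 The bound for the mutual information

Let $\mathbb P_\theta$ be the law of $Z$ under $x_{h,\theta}$. Let $\bar{\mathbb P}=\int\mathbb P_\theta\,d\pi(\theta)$, with expectation $\bar{\mathbb E}$. The posterior density with respect to $\pi$ is
$$g_Z(\theta)=\frac{d\mathbb P_\theta}{d\bar{\mathbb P}}(Z).$$

**Lemma 5.2.** If $\theta\sim\pi$, then $I(\theta;Z)\le C\delta^2T$.

*Proof.* We have $I(\theta;Z)=\bar{\mathbb E}\operatorname{Ent}g_Z$. Apply Lemma 4.3 for each $Z$ and integrate. Since $\pi$ is invariant under transpositions,
$$I(\theta;Z)\le\frac{2C_0}n\sum_{i<j}\int\operatorname{KL}(\mathbb P_\theta\|\mathbb P_{\theta^{ij}})\,d\pi(\theta).$$
The conditional law of $A_l$ given the past does not depend on $\theta$. Also, $\theta-\theta^{ij}=(\theta_i-\theta_j)(e_i-e_j)$. The chain rule and Lemma 4.1 therefore give
$$\operatorname{KL}(\mathbb P_\theta\|\mathbb P_{\theta^{ij}})\le C\delta^2\,\mathbb E_\theta\sum_lq_{A_l}(e_i-e_j).$$
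The expectation is under the same law for all $i<j$. Summing over the pairs and using (4.1) proves the claim. ∎

By (5.2), for small enough $\eta$,
$$I(\theta;Z)\le\tfrac1{10}\log r.\tag{5.3}$$

### 5.4 Concluding the proof

Write $\Theta_h=\{\theta_1,\dots,\theta_r\}$. Let $J$ be uniform on $\{1,\dots,r\}$, and let $\Pi$ be an independent uniform permutation. Generate $Z$ from $\theta=\Pi\theta_J$, which has law $\pi$. Then
$$I(J;Z,\Pi)=I(J;Z\mid\Pi)\le I(J,\Pi;Z)=I(\theta;Z).$$
By (5.3) and Lemma 4.5, even a decoder that knows $\Pi$ errs with probability at least $1/10$. Hence the optimal error probability is at least $1/10$ for some fixed $\Pi$. For this $\Pi$ we get $R_2(\Pi\mathcal C,\mathcal D)\ge c\Psi(T)$. ∎

## 6 Proof of the lower bound in Theorem 2.7

The design may now depend on the codebook, so we cannot hide the codebook by a permutation. We show instead that typical likelihood functions are close to a family whose complexity is polynomial in $n$, whatever $L$ and the design are. A random codebook approximates $\pi$ uniformly over this family.

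If $n<n_0$, the codebooks have two points. The chain rule, Lemma 4.1 and (4.1) bound the divergences between their laws by $Cn_0\delta^2T$. Then (5.2) and Lemma 4.5 finish the proof for small $\eta$.

So assume $n\ge n_0$. Since $k\ge108$, we have $n^{54}\le r_h\le e^{n/100}$ for every $h$.

### 6.1 A small family of likelihoods

Fix $0<\delta\le1/2$. Let $\gamma=1/2$ in the real case and $\gamma=1$ in the complex case. For $B\in\mathbb K^{n\times n}$ with $\|B\|\le1$ and $\zeta\in\mathbb K^n$, define
$$H_B(\theta)=\delta B\operatorname{diag}(\theta)B^*,$$
$$\phi_{B,\zeta}(\theta)=-\gamma\log\det(I+H_B(\theta))-\gamma\,\zeta^*\big[(I+H_B(\theta))^{-1}-I\big]\zeta .$$
Thus $\phi_{B,\zeta}(\theta)$ is the Gaussian log-likelihood ratio of covariance $I+H_B(\theta)$ against covariance $I$, evaluated at $\zeta$.

**Lemma 6.1.** There is a set $\mathcal R$ of at most $\exp(n^{17})$ functions on $\Theta$, depending only on $n,\delta,\mathbb K$, with the following property. Suppose that finitely many triples $(B_l,\zeta_l,s_l)$ satisfy
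$$\|B_l\|\le1,\qquad\max_{\theta\in\Theta}\|H_{B_l}(\theta)\|_{\rm HS}\le s_l,\qquad\sum_ls_l^2(1+\|\zeta_l\|^2)\le n^4 .$$
Then there are $\psi\in\mathcal R$ and a polynomial $p$ of degree at most two such that
$$\max_{\Theta}\Big|\sum_l\phi_{B_l,\zeta_l}-\psi-p\Big|\le\frac12.$$

### 6.2 Construction of the signal class

For each $h$, take $\mathcal R$ from Lemma 6.1 with $\delta=\delta_h$. Let $\mathcal S_h$ consist of the sets $\{\theta:\psi(\theta)+p(\theta)>0\}$, where $\psi\in\mathcal R$ and $\deg p\le2$.

For fixed $\psi$, these functions lie in a vector space of dimension at most $(n+1)^2$. By Lemma 4.4, $\mathcal S_h$ has at most $\exp(2n^{17})$ traces on $r_h$ points. The empirical measure $\hat\pi_h$ of $r_h$ samples from $\pi$ therefore satisfies
$$\sup_{S\in\mathcal S_h}|\hat\pi_h(S)-\pi(S)|\le r_h^{-1/3}\tag{6.1}$$
except with probability at most $8\exp(2n^{17}-n^{18}/32)<1/2$.

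Hence each level has a codebook satisfying (6.1). Let $\mathcal C_\star$ be the resulting class from Lemma 5.1. It does not depend on $m$, $L$, $\sigma_z$ or the design.

### 6.3 Concluding the proof

Fix a design, and choose $h,\delta,r$ as in (5.2).

*Step 1: Lemma 6.1 applies to most transcripts.* By (A.1), look $l$ has a sufficient statistic $\xi_l$ of dimension at most $n$, with covariance
$$\Sigma_u=B\operatorname{diag}(u)B^*+I-BB^*,\qquad B^*B=P(A_l).$$
Put $\zeta_l=\Sigma_{u_0\mathbf 1}^{-1/2}\xi_l$ and $B_l=\sqrt{u_0}\,\Sigma_{u_0\mathbf 1}^{-1/2}B$, padded with zero rows to dimension $n$. Then $\|B_l\|\le1$, because $\Sigma_{u_0\mathbf 1}\succeq u_0BB^*$. The design's conditional laws cancel in likelihood ratios, so
$$\log g_Z(\theta)=\sum_l\phi_{B_l,\zeta_l}(\theta)+\text{a term independent of }\theta.$$

By (4.1),
$$\|H_{B_l}(\theta)\|_{\rm HS}^2\le C\delta^2q_{A_l}(\theta)\le C\delta^2n\kappa(A_l)=:s_l^2.$$
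Given $\theta$, $A_l$ and the past, $\|\zeta_l\|^2$ has mean at most $3n/2$. Thus, for small $\eta$,
$$\bar{\mathbb E}\sum_ls_l^2(1+\|\zeta_l\|^2)\le C\delta^2n^2T\le C\eta n^2\log r\le n^3 .$$
By Markov's inequality, Lemma 6.1 applies on an event $\mathcal G$ with $\bar{\mathbb P}(\mathcal G)\ge1-1/n$.

*Step 2: comparison of the codebook with $\pi$.* On $\mathcal G$ there is a function $\tilde g=e^{\psi+p}$ with $g_Z/2\le\tilde g\le2g_Z$. All its level sets $\{\tilde g>t\}$, $t>0$, belong to $\mathcal S_h$. Put $\tau=r^{1/4}$ and integrate (6.1) over $0<t<\tau$. This gives
$$\hat\pi_h(g_Z\wedge\tau)\ge\tfrac12\hat\pi_h(\tilde g\wedge\tau)\ge\tfrac14\pi(g_Z\wedge\tau)-r^{-1/12}\qquad\text{on }\mathcal G.\tag{6.2}$$

Let $\theta\sim\pi$ and $Z\sim\mathbb P_\theta$. Since $t\log(1/t)\le1$, we have $\mathbb E(\log g_Z(\theta))_+\le I(\theta;Z)+1$. Markov's inequality and (5.3) yield
$$\bar{\mathbb E}\,\pi(g_Z\wedge\tau)\ge\mathbb P\big(g_Z(\theta)\le\tau\big)\ge1-\frac{4(I(\theta;Z)+1)}{\log r}\ge\frac12.\tag{6.3}$$

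*Step 3: decoding.* The average error probability of a decoder $\hat J$ equals
$$\bar{\mathbb E}\,\frac1r\sum_{j\ne\hat J(Z)}g_Z(\theta_j)\ \ge\ \bar{\mathbb E}\,\hat\pi_h(g_Z\wedge\tau)-\frac\tau r.$$
Use (6.2), (6.3) and $\pi(g_Z\wedge\tau)\le1$. The right side is then at least
$$\frac14\Big(\frac12-\frac1n\Big)-r^{-1/12}-r^{-3/4}\ge\frac1{10}.$$
By the observation after (5.2), $R_2(\mathcal C_\star,\mathcal D)\ge c\Psi(T)$. ∎

## 7 Proof of the upper bound in Theorem 2.2

### 7.1 General strategy

We maximize the likelihood over a finite set of intensities, called a sieve. The randomness of the operators enters only through the Hellinger affinity of two fixed images. We therefore never need an event on which all the $A_l$ are well conditioned.

The following lemma controls that affinity for permuted operators.

**Lemma 7.1.** There is an absolute constant $\lambda_0\in(0,1]$ such that, for every $A$, every $\|d\|_\infty\le1$ and every $0\le\lambda\le\lambda_0$,
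$$\mathbb Ee^{-\lambda q_{A\Pi}(d)}\le\exp\big(-\tfrac\lambda2\,\mathbb Eq_{A\Pi}(d)\big).$$

The next result turns a bound of this kind into a risk bound.

**Proposition 7.2.** Let $\mathcal D$ be non-adaptive, and put $Q(d)=\mathbb E\sum_lq_{A_l}(d)$. Suppose that, for some $T>0$:

1. $Q(d)\ge(T/n)\|d\|^2$ for all $d$;
2. $Q(d)\le2nT\|d\|^2$ whenever $\bar d=0$;
3. $\mathbb E\exp(-\lambda\sum_lq_{A_l}(d))\le e^{-\lambda Q(d)/72}$ for $\|d\|_\infty\le1$ and $0\le\lambda\le\lambda_0$.

Then $R_2(\mathcal C,\mathcal D)\le C\Psi(T)$ for every $\mathcal C\in\mathcal F$. The estimator uses the law of the design only through $Q$ and $T$.

*Proof.* Let $u=x_o^2$, and let $p_v$ be the likelihood given the operators. Apply Lemma 4.1, and then condition 3 with $d=(v-u)/x_{\max}^2$. For some constant $c_1>0$,
$$\mathbb E_u\sqrt{p_v/p_u}\le e^{-2c_1Q(v-u)},\qquad v\in\mathcal U.$$
If $\hat u$ maximizes $p_v$ over a finite set $\mathcal V\subset\mathcal U$, it follows that
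$$\mathbb E_u\Big[\sqrt{p_{\hat u}/p_u}\;e^{c_1Q(\hat u-u)}\Big]\le\sum_{v\in\mathcal V}e^{-c_1Q(v-u)}.$$
For every $v\in\mathcal V$ we also have $\mathbb E_u\log(p_u/p_{\hat u})\le\mathbb E_u\log(p_u/p_v)\le CQ(v-u)$. Jensen's inequality now gives
$$c_1\mathbb E_uQ(\hat u-u)\le\log\sum_{v\in\mathcal V}e^{-c_1Q(v-u)}+C\min_{v\in\mathcal V}Q(v-u).\tag{7.1}$$

By condition 1, the estimator $\sqrt{\hat u}$ has risk at most $C\,\mathbb E_uQ(\hat u-u)/T$. Its risk is also at most $x_{\max}^2$. It remains to find two sieves that bound the right side of (7.1) by $Cn$ and by $Ck\log(n+T)$. Write $|d|_Q=Q(d)^{1/2}$, which is a norm.

*First sieve.* Let $\mathcal V$ be a maximal $\sqrt n$-separated subset of $\mathcal U$ in $|\cdot|_Q$. The minimum in (7.1) is at most $n$. By comparing volumes, at most $(2j+1)^n$ sieve points lie within distance $j\sqrt n$ of $u$. The sum in (7.1) is thus at most
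$$\sum_{j\ge1}\big[(2j+1)e^{-c_1(j-1)^2}\big]^n\le C^n.$$

*Second sieve.* Put $\varepsilon=\min\{a,(nT)^{-1/2}\}$. Partition $\{x^2:x\in\mathcal C\}$ into $N\le N_\varepsilon(\mathcal C)$ cells of Euclidean diameter at most $4x_{\max}\varepsilon$. Then $\log N\le Ck\log(n+T)$. By condition 2, any two points $v,v'$ of one cell satisfy
$$\big|\,|v-v'|_Q-|\bar v-\bar v'|\,|\mathbf 1|_Q\,\big|\le C.\tag{7.2}$$
Split each cell according to the integer part of $\bar v\,|\mathbf 1|_Q$, and put one point of each nonempty piece into $\mathcal V$.

By (7.2), the minimum in (7.1) is at most $C$. Also by (7.2), each cell contributes at most $Cj$ sieve points within distance $j\ge1$ of $u$. The sum in (7.1) is thus at most $CN\sum_{j\ge1}je^{-c_1(j-1)^2}\le CN$. ∎

### 7.2 Proof of Theorem 2.2

Let $T=T(\mathcal D)$ and $\hat T=\sum_l\kappa(A_l)$. The case $T=0$ is trivial. We need one more lemma, which uses no moment assumption.

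**Lemma 7.3.** Under the assumptions of Theorem 2.2, $\mathbb P(\hat T<T/6)\le96/T$.

Both types of operator have exchangeable columns. We may therefore write $A_l=A_l'\Pi_l$, where the $\Pi_l$ are i.i.d. uniform permutations independent of $(A_l')$. Condition on $(A_l')$, which determines $\hat T$. If $\hat T>0$, then (4.2), Lemma 7.1 and the independence of the $\Pi_l$ verify the conditions of Proposition 7.2 with $\hat T$ in place of $T$. If $\hat T=0$, use a constant estimator.

By (4.2), the conditional form $Q$ depends only on $\hat T$ and $\sum_l\|P(A_l)\|_{\rm HS}^2$. Both are observed, so the estimator is a function of the data. We build the sieve from these two numbers rounded down to powers of two. This changes only constants and leaves countably many sieves, so the estimator is measurable.

Finally, $\Psi(T)\ge c\min(1,1/T)$. Lemma 7.3 therefore gives
$$R_2(\mathcal C,\mathcal D)\le C\,\mathbb E\Psi(\hat T)\le C\Psi(T/6)+C\min(1,96/T)\le C\Psi(T).\qquad∎$$

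## 8 Discussion of the Appendix

Appendix A proves Lemmas 4.1 and 4.2, and Appendix B proves Lemma 6.1. Appendix C proves the two concentration results, Lemmas 7.1 and 7.3. Appendix D proves Theorem 2.4.

## A Proofs of the lemmas from Section 4

**Proof of Lemma 4.1.** Let $A=V_1\Gamma V_2^*$ be a reduced singular value decomposition, with $\Gamma$ invertible. The component of $y$ orthogonal to the range of $V_1$ is independent of $V_1^*y$, and its law does not depend on $u$. Put
$$\xi=(\Gamma^2+\sigma_z^2I)^{-1/2}V_1^*y,\qquad B=(\Gamma^2+\sigma_z^2I)^{-1/2}\Gamma V_2^*.$$
Then $\xi$ is sufficient, $\|B\|\le1$ and $B^*B=P$. The covariance of $\xi$ is
$$\Sigma_u=B\operatorname{diag}(u)B^*+I-BB^*.\tag{A.1}$$
Its eigenvalues lie between $\min(1,x_{\min}^2)$ and $\max(1,x_{\max}^2)$. Moreover,
$$\|B\operatorname{diag}(d)B^*\|_{\rm HS}^2=\operatorname{Tr}\big(P\operatorname{diag}(d)P\operatorname{diag}(d)\big)=q_A(d).\tag{A.2}$$

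The eigenvalues $t_i$ of $\Sigma_v^{-1/2}\Sigma_u\Sigma_v^{-1/2}$ thus lie in a fixed compact subset of $(0,\infty)$, and $\sum_i(t_i-1)^2\asymp q_A(u-v)$. With $\gamma$ as in Section 6.1, the divergence and the negative logarithm of the affinity are
$$\gamma\sum_i(t_i-1-\log t_i)\qquad\text{and}\qquad\gamma\sum_i\log\frac{1+t_i}{2\sqrt{t_i}}.$$
Each summand is comparable to $(t_i-1)^2$. ∎

**Proof of Lemma 4.2.** By (A.2), $M\succeq0$. Its entries are nonnegative and its row sums are $(P^2)_{ii}\le1$, so $M\preceq I$.

The number $\kappa(A)=\operatorname{Tr}M-\mathbf 1^\top M\mathbf 1/n$ is the trace of the compression of $M$ to $\mathbf 1^\perp$. This gives the inequality in (4.1). The identity in (4.1) follows from $\sum_{i<j}(e_i-e_j)(e_i-e_j)^\top=nI-\mathbf 1\mathbf 1^\top$.

Next, $q_{A\Pi}(d)=q_A(\Pi d)$. The matrix $\mathbb E\,\Pi^\top M\Pi$ commutes with all permutations, so it is scalar on $\mathbf 1^\perp$ and on $\mathbb R\mathbf 1$. Its traces on these two spaces are $\kappa(A)$ and $\|P\|_{\rm HS}^2/n$. This proves the equality in (4.2). The inequality follows from $\|P\|_{\rm HS}^2\ge\kappa(A)$. ∎

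## B Proof of Lemma 6.1

Note that $\|H_B(\theta)\|\le1/2$. Call an index $l$ *weak* if $s_l\le n^{-5}$, and *strong* otherwise.

*Weak indices.* For $|t|\le1/2$,
$$|\log(1+t)-t+t^2/2|\le|t|^3,\qquad|(1+t)^{-1}-1+t-t^2|\le2|t|^3.$$
Since $H_B(\theta)$ is linear in $\theta$, each $\phi_{B_l,\zeta_l}$ is within $2s_l^3(1+\|\zeta_l\|^2)$ of a quadratic polynomial. Let $p$ be the sum of these polynomials over the weak indices. The total error is at most $2n^{-5}n^4=2/n$.

*Strong indices.* Over these, $\sum(1+\|\zeta_l\|^2)\le n^{14}$. There are thus at most $n^{14}$ of them, and each has $\|\zeta_l\|\le n^7$.

Let $\mathcal N$ be an $\varepsilon$-net of $\{(B,\zeta):\|B\|\le1,\ \|\zeta\|\le n^7\}$ in the norm $\max(\|B\|,\|\zeta\|)$, with $\varepsilon=n^{-30}$. We can choose it inside this set, with $|\mathcal N|\le(3n^{37})^{2n^2+2n}$.

Suppose $(B,\zeta)$ and $(B',\zeta')$ are within $\varepsilon$. Then $\|H_B-H_{B'}\|\le\varepsilon$. The log-determinants differ by at most $2n\varepsilon$, and the inverses by at most $4\varepsilon$ in norm. Since $\|(I+H_B)^{-1}-I\|\le1$,
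$$\max_\Theta|\phi_{B,\zeta}-\phi_{B',\zeta'}|\le(2n+4n^{14}+2n^7)\varepsilon\le8n^{-16}.$$

Let $\mathcal R$ be the set of sums of at most $n^{14}$ functions $\phi_{B,\zeta}$ with $(B,\zeta)\in\mathcal N$. Then $\log|\mathcal R|\le n^{14}\log(|\mathcal N|+1)\le n^{17}$ for $n\ge n_0$. The sum over the strong indices is within $8/n^2$ of a member of $\mathcal R$. Finally, $2/n+8/n^2\le1/2$. ∎

## C Proofs of the technical results in Section 7

### C.1 Proof of Lemma 7.1

We use Herbst's argument [BLM13]. Put $v=\Pi d$, $f(v)=v^\top Mv$ and $\bar f=\mathbb Ef$. Then
$$\Delta_{ij}:=f(v^{ij})-f(v)=-2(v_i-v_j)\big((Mv)_i-(Mv)_j\big)+\omega_{ij},$$
where $\omega_{ij}=(v_i-v_j)^2q_A(e_i-e_j)\in[0,8]$. Let $V=\frac1n\sum_{i<j}\omega_{ij}$.

We use three facts:

- $\frac1n\sum_{i<j}(s_i-s_j)(t_i-t_j)=\langle s-\bar s\mathbf 1,t\rangle$ for all vectors $s,t$;
- $\|Mv\|^2\le f$, since $0\preceq M\preceq I$;
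- $q_A(\bar d\mathbf 1)\le\bar f$, by (4.2).

Together they give
$$\frac1n\sum_{i<j}\Delta_{ij}=V-2\langle v-\bar d\mathbf 1,Mv\rangle\ge V-3f-\bar f,\qquad\frac1n\sum_{i<j}\Delta_{ij}^2\le32f+16V.\tag{C.1}$$

Let $\Lambda(\lambda)=\mathbb Ee^{-\lambda f}$, and let $\mathbb E_\lambda$ be expectation with weight $e^{-\lambda f}/\Lambda$. The weight decreases in $f$, so $\mathbb E_\lambda f\le\bar f$. Define
$$D=\frac1{n\Lambda}\sum_{i<j}\mathbb E\Big[\Delta_{ij}\big(e^{-\lambda f(v)}-e^{-\lambda f(v^{ij})}\big)\Big].$$
The pair $(v,v^{ij})$ is exchangeable. Hence, by (C.1),
$$D=2\,\mathbb E_\lambda\frac1n\sum_{i<j}\Delta_{ij}\ge2\mathbb E_\lambda V-8\bar f .$$
By the same symmetry, and then (C.1) and the last display,
$$D=2\,\mathbb E_\lambda\frac1n\sum_{i<j}(\Delta_{ij})_+\big(1-e^{-\lambda(\Delta_{ij})_+}\big)\le64\lambda\bar f+32\lambda\mathbb E_\lambda V\le192\lambda\bar f+16\lambda D.$$
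So $D\le384\lambda\bar f$ for $\lambda\le1/32$. Lemma 4.3 now yields
$$\frac d{d\lambda}\frac{\log\Lambda}\lambda=\frac{\operatorname{Ent}e^{-\lambda f}}{\lambda^2\Lambda}\le\frac{C_0D}\lambda\le384C_0\bar f.$$
As $\lambda\downarrow0$, $\lambda^{-1}\log\Lambda\to-\bar f$. Therefore $\log\Lambda\le-\lambda\bar f(1-384C_0\lambda)$. Take $\lambda_0=\min\{1/32,\,1/(768C_0)\}$. ∎

### C.2 Proof of Lemma 7.3

Let $A$ have independent columns, and put $t=\sum_iP_{ii}^2$. We have $\|P\|_{\rm HS}^2\le\operatorname{Tr}P\le\sqrt{nt}$. Since $n\ge2$, it follows that
$$\kappa\le t,\qquad\text{and}\qquad t\le2\kappa\ \text{ whenever }t\ge2.\tag{C.2}$$

Let $P^{(i)}$ and $t^{(i)}$ be the same quantities after column $i$ is set to zero. This operation decreases $AA^*$ in the semidefinite order. For $\sigma_z>0$, it follows that $P^{(i)}_{jj}\ge P_{jj}$ for $j\ne i$, and that $\operatorname{Tr}P^{(i)}\le\operatorname{Tr}P$. Both inequalities pass to the limit $\sigma_z=0$. Thus $\sum_{j\ne i}(P^{(i)}_{jj}-P_{jj})\le P_{ii}$. All leverage scores lie in $[0,1]$, so
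$$|t^{(i)}-t|\le2P_{ii}\le2.$$

If $t\le2$, then $(t-4)_+$ and all the $(t^{(i)}-4)_+$ vanish. Since $t^{(i)}$ does not depend on column $i$, the Efron–Stein inequality [BLM13] and (C.2) give
$$\operatorname{Var}(t-4)_+\le\sum_i\mathbb E\big[(t-4)_+-(t^{(i)}-4)_+\big]^2\le4\,\mathbb E[t\,1_{\{t>2\}}]\le8\,\mathbb E\kappa.$$

Put $\kappa'=(\kappa\wedge4)+(t-4)_+$. By (C.2), $\kappa\le\kappa'\le3\kappa$. Also $\operatorname{Var}(\kappa\wedge4)\le4\mathbb E\kappa$, so $\operatorname{Var}\kappa'\le24\,\mathbb E\kappa$. For an operator of type (II), $\kappa'$ is constant and the same bound holds.

The sum $\sum_l\kappa'(A_l)$ therefore has mean at least $T$ and variance at most $24T$. If $\hat T<T/6$, this sum is below $T/2$. Chebyshev's inequality completes the proof. ∎

## D Proof of Theorem 2.4

### D.1 Independent entries

Here constants may depend on $\nu$. By Theorems 2.2 and 2.3, it suffices to prove $\mathbb E\kappa(A)\asymp T_0/L$.

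We first recall the argument of [KM15]. There is $c_\nu\in(0,1)$ such that a $p\times s$ matrix $G$ with entries as in (a) and $s\le c_\nu p$ satisfies
$$\mathbb P\big(\sigma_{\min}(G)^2<c_\nu p\big)\le8e^{-c_\nu p}.\tag{D.1}$$
Indeed, for a row $g$ and a unit vector $v$, we have $\mathbb E|gv|^2=1$ and $\mathbb E|gv|^4\le\nu+3$. By the Paley–Zygmund inequality, the set $\{g:\max(|\operatorname{Re}gv|,|\operatorname{Im}gv|)\ge1/2\}$ has probability at least $\beta=1/(4\nu+12)$.

These sets are unions of four half-spaces. They thus have at most $(ep/(2s+1))^{4(2s+1)}$ traces on $p$ points, which is at most $e^{p\beta^2/256}$ when $s/p$ is small. By Lemma 4.4, except with probability $8e^{-p\beta^2/256}$, each of them contains at least $\beta p/2$ rows. Then $\|Gv\|^2\ge\beta p/8$ for all unit $v$, which proves (D.1).

*Upper bound.* Let $\mathbf a$ be the first column of $A$. Then $\mathbb E\|\mathbf a\|^4\le\nu m^2$, and
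$$P_{11}\le\min\Big\{1,\frac{\|\mathbf a\|^2}{\sigma_z^2},\frac{\|\mathbf a\|^2}{\lambda_{\min}(AA^*)}\Big\},$$
where a term with zero denominator is omitted. If $m\le c_\nu n$, (D.1) gives $\mathbb EP_{11}^2\le Cm^2/n^2+8e^{-c_\nu n}\le Cm^2/n^2$. If $m>c_\nu n$, this bound is trivial. Hence
$$\mathbb E\kappa\le n\,\mathbb EP_{11}^2\le Cn\min\{1,m^2/\sigma_z^4,m^2/n^2\}=CT_0/L.$$

*Lower bound.* Put $p=\max(m,n)$. We claim that, with probability at least $c$, the matrix $A$ has $s\ge\max\{2,c\min(m,n)\}$ singular values whose squares are at least $cp$.

If $p$ exceeds a large constant, apply (D.1) to a $p\times s$ submatrix of $A$ or $A^*$, with $s=\min\{m,n,\lfloor c_\nu p\rfloor\}$. Otherwise take a $2\times2$ submatrix $G$. It satisfies $\mathbb E|\det G|^2=2$ and $\mathbb E|\det G|^4\le16\nu^2$. By the Paley–Zygmund and Markov inequalities, $|\det G|\ge1$ and $\|G\|\le C$ hold together with probability at least $c$. This proves the claim.

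On that event, (2.1) gives
$$\kappa\ge\frac{s(s-1)}n\Big(\frac{cp}{cp+\sigma_z^2}\Big)^2\ge\frac{cT_0}L.\qquad∎$$

### D.2 Subsampled unitary matrices

Let $A=\sqrt n\,U_S$ with $|S|=m$, and put $\rho=n/(n+\sigma_z^2)$. Then $P=\rho\,U_S^*U_S$ and $P_{ii}\le\rho\mu m/n$. With (2.1), for every $S$,
$$\frac{\rho^2m(m-1)}n\le\kappa(A)\le\frac{\mu^2\rho^2m^2}n\le\frac{\mu^2T_0}L.\tag{D.2}$$
So $T(\mathcal D)\asymp T_0$, and Theorem 2.3 gives the lower bound.

For the upper bound, let $U$ be any unitary matrix. We verify the conditions of Proposition 7.2 with $T=L\rho^2m^2/(2n)\asymp T_0$.

Put $K_{ij}=|(U\operatorname{diag}(d)U^*)_{ij}|^2$. Then $q_A(d)=\rho^2\sum_{i,j\in S}K_{ij}$ and $\sum_{i,j}K_{ij}=\|d\|^2$. An index lies in $S$ with probability $m/n$. Two distinct indices both lie in $S$ with probability between $m^2/(2n^2)$ and $m^2/n^2$. Therefore
$$\frac{\rho^2m^2}{2n^2}\|d\|^2\le\mathbb Eq_A(d)\le\rho^2\Big(\frac{m^2}{n^2}\|d\|^2+\frac mn\operatorname{Tr}K\Big).\tag{D.3}$$
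Since $\operatorname{Tr}K\le\|d\|^2$, this gives conditions 1 and 2.

For condition 3, let $\|d\|_\infty\le1$ and $0\le\lambda\le1$. If $S'$ is a uniform $s$-subset and $g_i\in[0,1]$, Maclaurin's inequality gives
$$\mathbb E\exp\Big(-\sum_{i\in S'}g_i\Big)\le\Big(\frac1n\sum_ie^{-g_i}\Big)^s\le\exp\Big(-\frac s{2n}\sum_ig_i\Big).\tag{D.4}$$
The symmetric matrix $K$ has row sums $R_i=\sum_j|U_{ij}|^2d_j^2\le1$. Keeping only the diagonal terms of $q_A(d)$ and using (D.4), we get
$$\mathbb Ee^{-\lambda q_A(d)}\le\exp\Big(-\frac{\lambda\rho^2m}{2n}\operatorname{Tr}K\Big).\tag{D.5}$$

Next let $s=\lfloor m/2\rfloor\ge m/3$. Draw two independent uniform $s$-subsets $S_1$ and $S_2$, and complete their union at random to a set $S$ of size $m$. By symmetry $S$ is uniform, and
$$q_A(d)\ge\rho^2\sum_{j\in S_2}\sum_{i\in S_1}K_{ij}.$$
Apply (D.4) first to $S_2$ and then to $S_1$:
$$\mathbb Ee^{-\lambda q_A(d)}\le\mathbb E\exp\Big(-\frac{\lambda\rho^2s}{2n}\sum_{i\in S_1}R_i\Big)\le\exp\Big(-\frac{\lambda\rho^2m^2}{36n^2}\|d\|^2\Big).\tag{D.6}$$

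By (D.3), the geometric mean of the bounds (D.5) and (D.6) is at most $\exp(-\lambda\,\mathbb Eq_A(d)/72)$. Multiplying over the independent looks gives condition 3, and Proposition 7.2 completes the proof. ∎
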